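# Reswitching in Multivariate Rational Inattention

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether a rationally inattentive agent uses fewer signals in the long run when information becomes more expensive. We study stable linear-quadratic-Gaussian models with a nonsingular shock covariance matrix. The answer is known to be yes when all states are equally persistent, but it is no in general. For every discount factor, three independent AR(1) shocks can make the steady-state signal dimension rise with the cost. With enough such shocks, any finite sequence of positive dimensions occurs along some increasing sequence of costs. For the undiscounted (golden-rule) solution, the dimension never rises with two states, but it rises for some shock covariance and loss whenever the transition matrix has three distinct eigenvalues. On any finite list of costs, the only restrictions on this solution's dimension are that it cannot exceed the number of actions and that zero is absorbing.

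*Keywords:* Rational Inattention, Signal Dimension, Comparative Statics, Semidefinite Program

*JEL Classifications:* C61, D83.

## 1 Introduction

An agent with limited attention must decide how much to learn and also how many different things to watch. In the linear-quadratic-Gaussian (LQG) model of rational inattention (RI) due to Sims (2003, 2011), the second choice is the dimension of the optimal signal. Miao, Wu, and Young (2020), henceforth MWY, show how to compute it. They prove that the long-run dimension weakly decreases with the information cost when all states are equally persistent, and they find the same pattern numerically in an investment model. This suggests that an agent ranks the available signals and drops them one by one as information becomes dearer.

We ask what RI implies about the signal dimension without equal persistence. We find that it implies very little. An agent may use two signals at a low cost, one at an intermediate cost, and two again at a high cost. We call this *reswitching*, after the similar phenomenon in capital theory (Samuelson (1966)). Throughout, the transition matrix is stable and the shock covariance matrix is nonsingular. We study both the steady states of the discounted problem and the undiscounted solution, which MWY call the golden rule.

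Our first contribution is to locate the failure of monotonicity. The golden-rule dimension is monotone in every model with at most two states. By contrast, every transition matrix with three distinct eigenvalues admits a shock covariance and a loss for which it rises. A rise can also occur with three independent AR(1) shocks, for any discount factor.

Our second contribution is to describe the possible patterns. For any discount factor, models with independent AR(1) shocks generate every finite sequence of positive dimensions at suitably chosen costs. For the golden rule with general dynamics, we can also prescribe the costs and the number of actions. A finite list of costs and dimensions is consistent with a tracking problem with $m$ actions if and only if no dimension exceeds $m$ and no zero is followed by a positive number.

Our third contribution is to show that the golden-rule dimension can rise $2^{K-1}$ times in a model with $2K+2$ states. All of our constructions survive small changes in the parameters.

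Several strands of earlier work are related. In static LQG problems, monotonicity follows from reverse water-filling (Cover and Thomas (2006), Fulton (2018), and Kőszegi and Matějka (2020)). Tanaka et al. (2017) give the semidefinite formulation of the dynamic problem, and Stavrou, Tanaka, and Tatikonda (2020) show that a simple water-filling formula fails there. The first-order conditions that we use appear in MWY and Afrouzi and Yang (2021). The bound by the number of actions is known from Maćkowiak, Matějka, and Wiederholt (2018) and Afrouzi and Yang (2021). Fox and Tishby (2016) describe changes in controller order as the price of information varies, and Creutzig, Globerson, and Tishby (2009) relate such changes to Hankel singular values in a different problem. Jurado (2023) studies RI in the frequency domain, which one of our proofs uses. To our knowledge, none of these papers shows that the dimension can rise or determines its possible patterns.

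For finite alphabets, the set of actions in use is known to vary non-monotonically with the rate (Berger (1971)). That phenomenon is static, whereas ours requires dynamics. Our results are in the spirit of Boldrin and Montrucchio (1986) on optimal growth, and our exponential bound parallels that of Mairal and Yu (2012) for the Lasso.

## 2 The Long-Run Information Structure

A state $x_t\in\mathbb R^n$ follows $x_{t+1}=Ax_t+\epsilon_{t+1}$, where $\epsilon_t$ is Gaussian white noise with covariance matrix $W$. We always assume that $W\succ0$ and that all eigenvalues of $A$ lie strictly inside the unit circle. The agent tracks a target $Gx_t$ under quadratic loss. Let $\Omega=G'G$, so that $\operatorname{rank}\Omega$ is the number of independent actions. A *model* is a triple $(A,W,\Omega)$. Information costs $\lambda>0$ per nat, and we write $\omega=\lambda/2$.

For a posterior covariance matrix $\Sigma\succ0$, define
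$$P=A\Sigma A'+W,\qquad Z=P-\Sigma,\qquad \Phi=\Sigma^{-1}-P^{-1}.$$
These are the prior covariance, the reduction in uncertainty, and the signal-to-noise ratio. The *signal dimension* is $\operatorname{rank}\Phi=\operatorname{rank}Z$ (MWY, Proposition 1).

**Problem 1** *(Golden rule)*
$$\min_{\Sigma\succ0}\ \operatorname{tr}(\Omega\Sigma)+\omega\,(\log\det P-\log\det\Sigma)\quad\text{subject to } Z\succeq0 .$$

This is Problem 4 of MWY, which has the same form for control problems after $\Omega$ is redefined. For a discount factor $\beta\in(0,1]$, a *steady state* is a time-invariant solution $(\Sigma,\Lambda)$ of the Kuhn-Tucker conditions of the dynamic problem (MWY, Appendix D):
$$\Lambda-\beta A'\Lambda A=\omega\left(\Sigma^{-1}-\beta A'P^{-1}A\right)-\Omega,\tag{1}$$
$$Z\succeq0,\qquad\Lambda\succeq0,\qquad\Lambda Z=0.\tag{2}$$

We write $d(\lambda)=d$ if every steady state at cost $\lambda$ has signal dimension $d$. The model is *regular* at $\lambda$ if every steady state satisfies $\operatorname{rank}Z+\operatorname{rank}\Lambda=n$.

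A model is *cyclic* if the state consists of blocks $x^1,\dots,x^N$, the matrices $W$ and $\Omega$ are block diagonal, and $x^{i+1}_{t+1}=A_ix^i_t+\epsilon^{i+1}_{t+1}$, with indices modulo $N$. We allow $N=1$.

The following lemma records the basic facts. Appendix A contains all proofs.

**Lemma 1** *(i) A steady state exists.*

*(ii) For $\beta=1$ it is unique, solves Problem 1, and is continuous in the parameters. It is block diagonal if the model is cyclic.*

*(iii) If the model is regular at $\lambda$ and $d(\lambda)=d$, then the same holds for all nearby $(A,W,\Omega,\lambda,\beta)$.*

## 3 When Is the Dimension Monotone?

### 3.1 General Restrictions

Define
$$R=\sum_{t\ge0}A^tWA'^t,\qquad H=\sum_{t\ge0}\beta^tA'^t\Omega A^t,$$
and let $h_1\ge\dots\ge h_n\ge0$ be the eigenvalues of $RH$. For $\beta=1$ these are the squared Hankel singular values of the map from shocks to targets.

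**Proposition 1** *(i) In every steady state, the signal dimension is at most $\operatorname{rank}\Omega$ and at most the number of $i$ with $2h_i>\lambda$. It is zero if and only if $\lambda\ge2h_1$.*

*(ii) Let $\beta=1$. If $d(\lambda)=n$, then the dimension is $n$ at every lower cost. Consequently, $d$ is weakly decreasing when $n\le2$.*

When $A=\rho I$ and $\beta=1$, Proposition 5 of MWY says that the eigenvalue bound in part (i) holds with equality. For a general $A$, the golden rule is still monotone at the two extreme dimensions, $0$ and $n$. Three states are needed to make room for two intermediate dimensions.

### 3.2 An Example

Let $\beta=1$ and
$$A=\begin{bmatrix}0&1/2&1\\1&0&0\\0&0&0\end{bmatrix},\quad W=\operatorname{diag}\left(\tfrac{12}{49},\tfrac1{49},\tfrac34\right),\quad\Omega=\operatorname{diag}\left(\tfrac14,\tfrac34,0\right).$$
One action tracks a fundamental $x_1$, and another tracks its noisy lag $x_2$. The state $x_3$ is news about the next value of the fundamental. The model is cyclic with blocks $x_1$ and $(x_2,x_3)$.

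Suppose that the agent acquires a signal about $x_1$ only, leaving posterior variance $s$. Then $\Sigma=\operatorname{diag}(s,\,s+1/49,\,3/4)$, $P_{11}=1+s/4$, and $\Lambda_{11}=0$. Equation (1) gives $\lambda=2s+s^2/2$, and the second block of $\Lambda$ is
$$\begin{bmatrix}\dfrac{48s-3}{4(49s+1)}&-\dfrac s2\\[2mm]-\dfrac s2&\dfrac{s(1+s)}3\end{bmatrix},\qquad\text{with determinant }\ \frac{s(11s-1)(1-3s)}{4(49s+1)}.$$
This block is positive semidefinite exactly when $1/11\le s\le1/3$. Hence
$$d(\lambda)=1\quad\text{for}\quad 45/242\le\lambda\le13/18 .$$

Just outside this interval, the first block of $Z$ remains positive by continuity. The second block of $Z$ cannot vanish, because the preceding calculation would then violate (2). Since $\operatorname{rank}\Omega=2$, we have $d(\lambda)=2$ just below the interval and also just above it.

The intuition is as follows. At low costs, the small innovation to $x_2$ deserves its own signal. At intermediate costs it does not, and the last signal about $x_1$ says enough about $x_2$. At higher costs, that signal leaves much uncertainty about $x_2$. A signal that combines $x_2$ and $x_3$ then becomes worthwhile, because it serves the second action today and the first action tomorrow.

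### 3.3 Three Persistence Parameters

Neither lags nor news shocks are essential. Say that the dimension *rises from one to two* if there are costs $\lambda_1<\lambda_2$ at which the model is regular, $d(\lambda_1)=1$, and $d(\lambda_2)=2$.

**Proposition 2** *(i) Let $\beta=1$. Suppose that the minimal polynomial of $A$ has degree at least three, as it does when $A$ has three distinct eigenvalues. Then the dimension rises from one to two for some $W\succ0$ and $\Omega\succ0$.*

*(ii) Let $\beta\in(0,1]$ and $\rho_1,\rho_2\in(-1,1)$ with $\rho_1^2\ne\rho_2^2$. Let $A=\operatorname{diag}(\rho_1,\rho_2,\rho_3)$, where $\rho_3<1$ is sufficiently close to one. For every diagonal $W\succ0$, the dimension rises from one to two for some $\Omega\succ0$.*

Thus, for a matrix $A$ with distinct eigenvalues, the golden-rule dimension is monotone for all $(W,\Omega)$ if and only if $n\le2$. Notice that the golden-rule information flow always weakly decreases with $\lambda$, by revealed preference. When the dimension rises, the agent watches more signals without learning more in total.

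The proof studies costs near the threshold $2h_1$, where the RI problem reduces to a quadratic program. Normalize the state so that $R=I$, or equivalently $W=I-AA'$. For symmetric $Y$, define
$$\mathcal LY=Y+\sum_{t\ge1}\left(A^tYA'^t+\beta^tA'^tYA^t\right).$$
Let $E$ be an $n\times D$ matrix of rank $D$, let $B$ be a symmetric $D\times D$ matrix, and let $q(X)=\operatorname{tr}[EXE'\,\mathcal L(EXE')]$. Consider
$$\min_{X\succeq0}\ \tfrac12q(X)-\operatorname{tr}[(B+\tau E'E)X].\tag{3}$$
The multiplier for this program is the gradient of the objective at the solution.

**Lemma 2** *Suppose that $R=I$ and that either $\beta=1$ or $A$ is diagonal. Then $q$ is positive definite. Let $\tau_1>\dots>\tau_J$, and suppose that the corresponding solutions $X_j$ and multipliers $\Gamma_j$ of (3) satisfy $\operatorname{rank}X_j+\operatorname{rank}\Gamma_j=D$. Then there are $\Omega\succ0$ and $\lambda_1<\dots<\lambda_J$ such that the model is regular at each $\lambda_j$ and $d(\lambda_j)=\operatorname{rank}X_j$.*

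## 4 Which Patterns Are Possible?

### 4.1 Independent Shocks

**Proposition 3** *Let $\beta\in(0,1]$ and let $d_1,\dots,d_J$ be positive integers. There is a model with $\Omega\succ0$, whose states are fewer than $3\sum_jd_j$ independent AR(1) processes with coefficients in $[0,1)$, and there are costs $\lambda_1<\dots<\lambda_J$, such that the model is regular at each $\lambda_j$ and $d(\lambda_j)=d_j$.*

In the construction, each candidate signal mixes one transitory shock with small amounts of several very persistent shocks. Knowledge of the persistent shocks accumulates, so using one signal lowers the value of all the others. The signals fall into $J$ groups, which are close substitutes but require different amounts of information. As the cost rises, the agent moves from one group to the next. Nothing restricts the sizes of the groups.

### 4.2 Prescribed Costs and Few Actions

The costs in Propositions 2 and 3 are close to one another, and there are as many actions as states. For the golden rule we can remove both features.

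**Proposition 4** *Let $\beta=1$, $m\ge1$, $0<\lambda_1<\dots<\lambda_J$, and let $d_1,\dots,d_J$ be nonnegative integers. The following are equivalent.*

*(a) Some model with $\operatorname{rank}\Omega=m$ satisfies $d(\lambda_j)=d_j$ for all $j$.*

*(b) Every $d_j$ is at most $m$, and $d_j=0$ implies $d_i=0$ for all $i>j$.*

*Under (b), the model can be chosen to have at most $mJ$ states and to be regular at every $\lambda_j$.*

For example, an agent with two actions can alternate between one and two signals any finite number of times, at costs as far apart as we wish.

The construction lets the agent learn the same thing either early or late. Take a cyclic model, a vector $g$, and $\varepsilon>0$. To *split* the last block, insert a new block $x^*$ immediately before it. The new block inherits the law of motion of $x^N$ and has loss matrix $\varepsilon gg'$. The last block now follows
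$$x^N_{t+1}=x^*_t+\xi_{t+1},\qquad\xi_{t+1}\sim N(0,\varepsilon I),$$
and keeps its loss matrix and its effect $A_N$ on the next block. The product of the transition matrices around the cycle is unchanged, so the new model is stable.

Suppose that the last block has exactly one signal, so that $\Phi_N$ is a positive multiple of $cc'$ for a unit vector $c$. Define
$$p=c'P_Nc,\qquad s=c'\Sigma_Nc,\qquad k=P_Nc/p.\tag{4}$$
Here $p>s$ are the prior and posterior variances of $c'x^N$. The vector $k$ contains the coefficients from regressing $x^N$ on $c'x^N$, and $Z_N=(p-s)kk'$.

**Lemma 3** *Let $\beta=1$. Suppose that a cyclic model is regular at $\lambda$ and that its last block has one signal. Let $u=|g'k|/\sqrt\omega$, and assume that $u<1/s$ and $u\ne1/p$. For small $\varepsilon$, the split model is regular at $\lambda$ and every old block keeps its number of signals. The new block has one signal if $u>1/p$ and none if $u<1/p$. As $\varepsilon\to0$, the quantities $(1/p,s,k)$ for the last block of the split model converge to $(\max\{1/p,u\},s,k)$, with a suitable choice of the sign of $c$.*

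Early learning improves the new action, at a rate governed by $g'k$. Late learning also captures the shock $\xi$. If neither motive dominates, the agent does both and uses an extra signal. The vector $k$ varies with $\lambda$ because it reflects past learning. We can therefore choose $g$ to turn the extra signal on at some costs and off at others.

### 4.3 Exponentially Many Reversals

Each timing decision can be made to depend on the previous one. This doubles the number of reversals with every two additional states.

**Proposition 5** *Let $\beta=1$ and $K\ge1$. There is a model with $2K+2$ states, and there are $2^K$ increasing costs at which it is regular, such that the signal dimensions at these costs are $K+1,K+2,K+1,K+2,\dots,K+1,K+2$.*

By Lemma 1(iii), each model in Propositions 4 and 5 displays the same pattern for all discount factors sufficiently close to one.

## 5 Conclusion

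Static RI models rank signals in an order that does not depend on the information cost. Dynamic models need not have such a ranking, because the value of a signal depends on what the agent has learned and expects to learn. A larger number of signals is therefore not evidence of cheaper attention, unless the dynamics and the loss are restricted. We have not settled golden-rule monotonicity when $n\ge3$ and the minimal polynomial of $A$ has degree two. Nor have we examined how often reswitching occurs in calibrated models.

## Appendix

## A Proofs

We use $\langle X,Y\rangle=\operatorname{tr}(XY)$ for symmetric matrices, with norm $|X|$, and $\|\cdot\|$ for the operator norm. We repeatedly use the following *rank principle*. Suppose that pairs $(Z,\Lambda)$ satisfying (2) converge to a pair whose ranks sum to $n$. Then their ranks eventually equal those of the limit. Indeed, rank is lower semicontinuous, and the two ranks never sum to more than $n$.

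**Proof of Lemma 1:** (i) Consider the compact convex set of pairs $(P,\Theta)$ with $W\preceq P\preceq R$ and $\Omega\preceq\Theta\preceq H$. Given such a pair, let $T=P^{1/2}\Theta P^{1/2}/\omega$ and apply the water-filling formulas
$$\Sigma=P^{1/2}\max(T,I)^{-1}P^{1/2},\qquad M=\omega P^{-1/2}\min(T,I)P^{-1/2},$$
where max and min act on eigenvalues. Then $0\prec\Sigma\preceq P$ and $0\preceq M\preceq\Theta$. The matrix $\Lambda=\omega P^{-1}-M=\omega\Sigma^{-1}-\Theta$ is positive semidefinite and annihilates $P-\Sigma$. The continuous map $(P,\Theta)\mapsto(A\Sigma A'+W,\ \Omega+\beta A'MA)$ sends the set into itself. By Brouwer's theorem it has a fixed point, which satisfies (1) and (2).

We next derive bounds. Iterating $\Sigma-A\Sigma A'=W-Z$ and (1) gives
$$\Sigma=R-\sum_{t\ge0}A^tZA'^t,\qquad\Lambda=\omega P^{-1}+\omega\sum_{t\ge0}\beta^tA'^t\Phi A^t-H.\tag{A.1}$$
Thus $\Sigma\preceq P\preceq R$ and $\Lambda\succeq\omega\Sigma^{-1}-H$. In coordinates with $P=I$, the matrix $\Sigma^{-1}$ equals $I$ on the kernel of $Z$ and strictly exceeds $I$ on its range. Since $\Lambda Z=0$, every nonzero $v$ in the range of $Z$ satisfies
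$$v'Hv\ge\omega v'\Sigma^{-1}v>\omega v'P^{-1}v\ge\omega v'R^{-1}v.\tag{A.2}$$
As $H\preceq h_1R^{-1}\preceq h_1P^{-1}$, it follows that
$$\Sigma^{-1}\preceq\max\{1,h_1/\omega\}\,P^{-1}.\tag{A.3}$$
Hence, along any convergent sequence of parameters, steady states have a subsequence that converges to a steady state of the limit.

(ii) The second derivative of $\log\det P-\log\det\Sigma$ in the direction $\Sigma^{1/2}S\Sigma^{1/2}$ is $|S|^2-|FSF'|^2$, where $F=P^{-1/2}A\Sigma^{1/2}$. Because $W\succ0$, we have $\|F\|<1$. The objective of Problem 1 is therefore strictly convex on the positive definite cone. For $\beta=1$, (1) and (2) are its Kuhn-Tucker conditions. So $\Sigma$ is the unique minimizer, and (A.1) determines $\Lambda$. Uniqueness and the subsequence property give continuity. In a cyclic model, the map in (i) preserves block diagonal pairs, so it has a block diagonal fixed point.

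(iii) Combine the subsequence property with the rank principle. Q.E.D.

**Proof of Proposition 1:** (i) The inequality $\|F\|<1$ gives $\Sigma^{-1}\succ A'P^{-1}A$. If $\Lambda v=0$ and $v\ne0$, then (1) implies $v'\Omega v>0$. Hence $\operatorname{rank}Z\le\dim\ker\Lambda\le\operatorname{rank}\Omega$.

By (A.2), the form $H-\omega R^{-1}$ is positive definite on the range of $Z$. This proves the eigenvalue bound, and shows that $Z=0$ when $\omega\ge h_1$. Conversely, if $Z=0$, then (A.1) gives $\omega R^{-1}-H=\Lambda\succeq0$, so $\omega\ge h_1$.

(ii) By (i) we may assume $\Omega\succ0$. Choose coordinates in which $\Omega=I$ and $A'W^{-1}A=\Gamma=\operatorname{diag}(\gamma_i)$. By the matrix inversion lemma,
$$\Sigma^{-1}-A'P^{-1}A=(\Sigma+\Sigma\Gamma\Sigma)^{-1}.$$
The unconstrained minimizer in Problem 1 is therefore $\Sigma=\operatorname{diag}(s_i)$, where $s_i>0$ and $s_i+\gamma_is_i^2=\omega$. We have $d(\lambda)=n$ exactly when this matrix satisfies $\Sigma\prec P$.

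Write $W^{-1/2}A=U\Gamma^{1/2}$ with $U$ orthogonal, and let $V=W^{1/2}U$. Then $P=V(I+\Gamma\Sigma)V'=\omega V\Sigma^{-1}V'$. Thus $\Sigma\prec P$ is equivalent to
$$\|\Delta V^{-1}\Delta\|<1,\qquad\Delta=\operatorname{diag}\left((s_i^2/\omega)^{1/4}\right).$$
Each $s_i^2/\omega=s_i/(1+\gamma_is_i)$ increases with $\omega$. Lowering $\omega$ multiplies $\Delta V^{-1}\Delta$ on both sides by a diagonal contraction, which preserves the inequality. Together with (i), this gives monotonicity for $n\le2$. Q.E.D.

**Proof of Lemma 2:** Since $W=I-AA'\succ0$, we have $\|A\|<1$. If $\beta=1$, then $\mathcal L$ is self-adjoint. With $\widehat Y=\sum_{t\ge0}A^tYA'^t$, we have
$$\langle Y,\mathcal LY\rangle=2\langle Y,\widehat Y\rangle-|Y|^2=|\widehat Y|^2-|A\widehat YA'|^2,\tag{A.4}$$
which is positive for $Y\ne0$. If $A=\operatorname{diag}(\rho_i)$, then
$$(\mathcal LY)_{il}=\kappa_{il}Y_{il},\qquad\kappa_{il}=\frac1{1-\rho_i\rho_l}+\frac1{1-\beta\rho_i\rho_l}-1>0.\tag{A.5}$$
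In both cases $\mathcal L$ is self-adjoint and positive definite, so $q$ is positive definite.

*Step 1.* Let $\Pi$ be the orthogonal projection onto the range of $E$. Choose a symmetric $\widetilde B$ with $E'\widetilde BE=B$, and set $B_a=\widetilde B-a(I-\Pi)$ for $a>0$. For each $j$, let $Y_a$ solve
$$\min_{Y\succeq0}\ \tfrac12\langle Y,\mathcal LY\rangle-\langle B_a+\tau_jI,Y\rangle.\tag{A.6}$$
Comparison with $Y=0$ shows that $Y_a$ and $a\langle I-\Pi,Y_a\rangle$ are bounded as $a\to\infty$. Every limit point therefore has the form $EXE'$ with $X\succeq0$. Comparison with $EX_jE'$ then gives $Y_a\to EX_jE'$.

The multiplier for (A.6) is
$$\Delta_a=(\mathcal LY_a-\widetilde B-\tau_jI)+a(I-\Pi).$$
The first term converges, and $E'\Delta_aE\to\Gamma_j$. By the Schur complement criterion, for large $a$ the form $\Delta_a$ is positive definite on $E(\operatorname{range}\Gamma_j)\oplus(\operatorname{range}E)^\perp$. So $\operatorname{rank}\Delta_a\ge n-\operatorname{rank}X_j$, while $\operatorname{rank}Y_a\ge\operatorname{rank}X_j$. Both are equalities because $\Delta_aY_a=0$. Fix an $a$ that works for all $j$.

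*Step 2.* Set
$$H=I+\varepsilon B_a,\qquad\Omega=H-\beta A'HA,\qquad\lambda_j=2(1-\varepsilon\tau_j).$$
For small $\varepsilon>0$, we have $\Omega\succ0$ and the costs are positive and increasing. Take any steady state at $\lambda_j$. Since $\Sigma\preceq P\preceq I$, we have $\langle\Phi,Z\rangle=\operatorname{tr}(\Sigma^{-1}ZP^{-1}Z)\ge|Z|^2$. By (A.1),
$$0=\langle\Lambda,Z\rangle\ge\omega|Z|^2-\varepsilon\langle B_a+\tau_jI,Z\rangle.$$
Hence $|Z|=O(\varepsilon)$, uniformly over steady states. Expanding (A.1) gives
$$\Lambda/\varepsilon=\mathcal L(Z/\varepsilon)-B_a-\tau_jI+O(\varepsilon).$$
Every limit point of $(Z/\varepsilon,\Lambda/\varepsilon)$ thus satisfies the Kuhn-Tucker conditions of (A.6), and so equals $(Y_a,\Delta_a)$. The rank principle completes the proof. Q.E.D.

**Proof of Proposition 2:** Take $D=2$ in Lemma 2. Let $X^*$ minimize
$$\tfrac12q(X)-\operatorname{tr}(E'EX)\tag{A.7}$$
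over all symmetric $X$. We claim that it suffices to arrange that $X^*$ is not positive semidefinite.

To see this, let $B$ be the gradient of $q/2$ at $I$. Up to a constant, the objective in (3) is $\frac12q(X-I)-\tau\operatorname{tr}(E'EX)$. At $\tau_2=0$, the solution is $I$ and the multiplier is zero. At a large $\tau_1$, the unconstrained minimizer $I+\tau_1X^*$ is infeasible, so the multiplier is nonzero. The solution is also nonzero, because $I$ does better than $0$. Their product vanishes, so both have rank one. Lemma 2 now proves the claim.

(i) Let $Q=C'C\succ0$ and $U=\sum_{t\ge0}A'^tQA^t$. Since $U\succ A'UA$, the matrix $W=U^{-1}-AU^{-1}A'$ is positive definite, and $R=U^{-1}$. For symmetric $Y$ and $z=e^{i\theta}$, define
$$S_Y(z)=C(I-zA)^{-1}Y(I-\bar zA')^{-1}C'.$$
Its Fourier coefficients are $CA^t\widehat YC'$ for $t\ge0$, and their transposes at $-t$. Let $\int$ denote the average over the unit circle. Then $\int\operatorname{tr}S_Y=\operatorname{tr}(UY)$. Parseval's identity and $U=Q+A'UA$ give
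$$\int\operatorname{tr}S_Y^2=\operatorname{tr}[(Q\widehat Y)^2]+2\operatorname{tr}(Q\widehat YA'UA\widehat Y)=\operatorname{tr}[(U\widehat Y)^2]-\operatorname{tr}[(UA\widehat YA')^2].$$
Normalize the state to $U^{1/2}x$, and replace $E$ with $U^{1/2}E$. By (A.4), the objective (A.7) becomes
$$\int\operatorname{tr}\left(\tfrac12S_Y^2-S_Y\right),\qquad Y=EXE'.\tag{A.8}$$
This expression depends on $C$ only through $Q$, and it does so continuously. It therefore suffices to find a row vector $C$ and a matrix $E$ for which (A.8) is strictly convex in $X$ and has an indefinite minimizer. Both properties persist for $Q=C'C+\delta I$ with small $\delta>0$.

Let $r\ge3$ be the degree of the minimal polynomial. There is an $r$-dimensional invariant subspace $\mathcal N$ on which $A$ has companion form. Choose a row vector $C$ that makes this restriction observable, and let $\chi(z)=\det(I-zA|_{\mathcal N})$. Then $v\mapsto\chi(z)C(I-zA)^{-1}v$ is an isomorphism from $\mathcal N$ onto the real polynomials of degree less than $r$. If $Y$ has range in $\mathcal N$, then $S_Y$ belongs to
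$$\mathcal S=\{T/|\chi|^2:\ T\text{ is a real cosine polynomial of degree less than }r\},$$
and (A.8) equals $\frac12\int(S_Y-1)^2-\frac12$.

We compute the element of $\mathcal S$ closest to $1$. Let $b(z)=z^r\chi(1/z)/\chi(z)$. Then $|b|=1$ on the circle. The number $b_0=b(0)$ is the coefficient of $z^r$ in $\chi$, so $|b_0|<1$. Define
$$S^*=1-\frac{2b_0}{1+b_0^2}\operatorname{Re}b>0.$$
The coefficient of $z^r$ is $b_0$ in $|\chi|^2$ and $(1+b_0^2)/2$ in $|\chi|^2\operatorname{Re}b$. These terms cancel in $|\chi|^2S^*$, so $S^*\in\mathcal S$. Moreover, if $T$ has degree less than $r$, then $bT/|\chi|^2=z^rT/\chi^2$ extends analytically to the closed disk and vanishes at zero. Its average is zero, so $1-S^*$ is orthogonal to $\mathcal S$. Thus $S^*$ is the closest element.

Let $f_2(z)=(1-z)^2$. By the Fejér-Riesz theorem, the positive cosine polynomial $|\chi|^2S^*+|f_2|^2$ equals $|f_1|^2$ for a real polynomial $f_1$ of degree less than $r$. Let the columns of $E$ be the vectors in $\mathcal N$ corresponding to $f_1$ and $f_2$. The indefinite matrix $X=\operatorname{diag}(1,-1)$ gives $S_Y=S^*$, so it minimizes (A.8).

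Finally, $f_1(1)\ne0$. The functions $|f_1|^2$, $\operatorname{Re}(f_1\bar f_2)$, and $|f_2|^2$ therefore vanish at $\theta=0$ to orders exactly $0$, $2$, and $4$. They are linearly independent, so $E$ has rank two and (A.8) is strictly convex.

(ii) Rescale the states so that $R=I$. Let $E$ have rows $(1,0)$, $(0,1)$, and $(\delta,\delta)$, where $\delta=\kappa_{33}^{-1/8}$ in the notation of (A.5). As $\rho_3\to1$, we have $\delta\to0$ and $\kappa_{33}\delta^4\to\infty$, while $\kappa_{13}$ and $\kappa_{23}$ remain bounded. The term $\kappa_{33}\delta^4(X_{11}+2X_{12}+X_{22})^2$ in $q$ acts as a penalty. Hence $X^*$ converges to the minimizer of
$$\tfrac12\left(\kappa_{11}X_{11}^2+2\kappa_{12}X_{12}^2+\kappa_{22}X_{22}^2\right)-X_{11}-X_{22}$$
subject to $X_{11}+2X_{12}+X_{22}=0$. For some multiplier $\mu$, this minimizer satisfies
$$\kappa_{11}X_{11}=\kappa_{22}X_{22}=1-\mu,\qquad\kappa_{12}X_{12}=-\mu.$$
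If it were positive semidefinite, the constraint would force $X_{11}=X_{22}=-X_{12}$. Since $\kappa_{11}\ne\kappa_{22}$, all three entries would vanish, which requires both $\mu=1$ and $\mu=0$. So the limit is not positive semidefinite, and neither is $X^*$ for $\rho_3$ near one. Q.E.D.

**Proof of Proposition 3:** Let $D=\sum_jd_j$. Divide $\{1,\dots,D\}$ into groups of sizes $d_1,\dots,d_J$. Let $V$ be the diagonal matrix whose entries equal $j$ on group $j$. Take a Hadamard matrix of order $L$, where $L$ is a power of two and $D\le L<2D$. Let $\sigma_l\in\{-1,1\}^D$ contain the first $D$ entries of row $l$, and put $w_l=V^{1/2}\sigma_l$. Then $L^{-1}\sum_lw_lw_l'=V$.

Fix $K>J^3$, and consider
$$\min_{X\succeq0}\ \tfrac12|X|^2+\frac K{2L}\sum_l(w_l'Xw_l)^2+K\operatorname{tr}(V^{-1}X)-\tau\operatorname{tr}X.\tag{A.9}$$
Let $y_j=1/(j^3d_j)$ and $\tau_j=2K/j+y_j$. The $\tau_j$ are strictly decreasing. Let $X_j$ be diagonal, with entries $y_j$ on group $j$ and zero elsewhere. Then $w_l'X_jw_l=1/j^2$ for every $l$, so the gradient at $X_j$ for $\tau=\tau_j$ is
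$$\Gamma_j=X_j+Kj^{-2}V+KV^{-1}-\tau_jI.$$
This matrix is diagonal. Its entries are zero on group $j$ and equal $K(i-j)^2/(ij^2)-y_j>0$ on group $i\ne j$. Thus $X_j$ solves (A.9), $\operatorname{rank}X_j=d_j$, and $\operatorname{rank}\Gamma_j=D-d_j$.

It remains to approximate (A.9) by (3). Take $D$ white noise states and $L$ further states with autoregressive coefficients $1-\eta^l$, $l=1,\dots,L$. All states are independent with unit variance. For the latter states, the coefficient $\kappa_{il}$ in (A.5) is of exact order $\eta^{-\min(i,l)}$ as $\eta\to0$. Let $E$ consist of $I_D$ followed by the rows $\delta_lw_l'$, where $\delta_l^4\kappa_{ll}=K/L$. Then
$$q(X)=|X|^2+2\sum_l\delta_l^2\|Xw_l\|^2+\frac KL\sum_{i,l}\frac{\kappa_{il}}{\sqrt{\kappa_{ii}\kappa_{ll}}}\,(w_i'Xw_l)^2.$$
As $\eta\to0$, we have $\delta_l\to0$ and $E'E\to I$, and the terms with $i\ne l$ vanish. With $B=-KV^{-1}$, the coefficients of (3) converge to those of (A.9). By strict convexity, so do the solutions and the multipliers. Apply the rank principle and Lemma 2. Q.E.D.

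**Proof of Lemma 3:** Use a superscript $\varepsilon$ for the split model. Its transition matrix is stable and independent of $\varepsilon$. As $\varepsilon\to0$, the matrices $R^\varepsilon$ and $H^\varepsilon$ converge to $R$ and $H$ with the last diagonal block repeated. Hence
$$h_1^\varepsilon\to h_1.\tag{A.10}$$
The prior of every block other than $N$ is bounded below by a fixed shock covariance, and $P_N^\varepsilon\succeq\Sigma_*^\varepsilon$. By (A.1) and (A.3), the matrices $\Sigma^\varepsilon$, $(\Sigma^\varepsilon)^{-1}$, and $\Lambda^\varepsilon$ are therefore bounded. Pass to any convergent subsequence.

For the new block, (1) reads
$$\Lambda_*^\varepsilon-\Lambda_N^\varepsilon=\varepsilon\left[\omega(\Sigma_*^\varepsilon)^{-1}(\Sigma_*^\varepsilon+\varepsilon I)^{-1}-gg'\right].\tag{A.11}$$
The two multipliers thus have a common limit, which annihilates the limit of $Z_*^\varepsilon+Z_N^\varepsilon=P_*^\varepsilon-\Sigma_N^\varepsilon+\varepsilon I$. Merge the two blocks, taking the prior from the first and the posterior from the second. The limit then satisfies (1) and (2) for the original model, so it is the original solution. By the rank principle, the other blocks remain regular with unchanged ranks.

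By regularity, the common limit $\Lambda_N$ has kernel $\operatorname{span}(k)$. So $\Lambda_*^\varepsilon$ and $\Lambda_N^\varepsilon$ eventually have kernels of dimension at most one. The limits of $Z_*^\varepsilon$ and $Z_N^\varepsilon$ are positive semidefinite and sum to $(p-s)kk'$. They must equal $(p-t)kk'$ and $(t-s)kk'$ for some $t\in[s,p]$. Since $k'c=1$, we obtain $\Sigma_*^\varepsilon c\to tk$, and hence $(\Sigma_*^\varepsilon)^{-1}k\to c/t$.

Let $\ell_*,\ell_N\ge0$ be the smallest eigenvalues of the two multipliers. Their unit eigenvectors can be chosen to converge to $k/\|k\|$. Multiplying (A.11) on the left by one and on the right by the other gives
$$\frac{\ell_*-\ell_N}\varepsilon\to\frac{\omega\,(t^{-2}-u^2)}{\|k\|^2}.\tag{A.12}$$
If $t<p$, then eventually $\ell_*=0$, so $1/t\le u$. Since $u<1/s$, this rules out $t=s$. Therefore $t>s$, eventually $\ell_N=0$, and $1/t\ge u$. We conclude that $1/t=\max\{1/p,u\}$ for every subsequence.

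If $u>1/p$, then $s<t<p$. Both blocks have one signal and are regular. If $u<1/p$, then (A.12) gives $\ell_*>0$, so $\Lambda_*^\varepsilon\succ0$ and $Z_*^\varepsilon=0$, while block $N$ has one signal and is regular. In both cases,
$$P_N^\varepsilon\to P_N-(p-t)kk',\qquad\Phi_N^\varepsilon\to(1/s-1/t)\,cc'.$$
These give the stated limits of (4). Q.E.D.

The remaining proofs add and delete states that do not matter for payoffs. The next lemma justifies this.

**Lemma 4** *Let $\beta=1$ and $x=(x^a,x^b)$. Suppose that $x^b$ enters neither the loss nor the law of motion of $x^a$. Then $\Phi=\operatorname{diag}(\Phi^a,0)$, where the superscript $a$ refers to the model for $x^a$ alone. Either model is regular if and only if the other is.*

**Proof:** Let $S=[I\ \ 0]$, so that $SA=A^aS$. Let $(P,\Sigma)$ be the steady-state Kalman covariances for the signal-to-noise ratio $S'\Phi^aS$. The positive definite solution of the Riccati equation is unique, so $SPS'=P^a$. With $F=PS'(P^a)^{-1}$, we have $SF=I$ and $Z=FZ^aF'$. Define
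$$\Lambda=\omega\left[P^{-1}-S'(P^a)^{-1}S\right]+S'\Lambda^aS.$$
The bracketed matrix is positive semidefinite, and its kernel is the range of $F$. Thus $\Lambda\succeq0$, $\Lambda Z=0$, and $\ker\Lambda=F\ker\Lambda^a$. Moreover,
$$\omega P^{-1}-\Lambda=S'[\omega(P^a)^{-1}-\Lambda^a]S,\qquad\omega\Sigma^{-1}-\Lambda=S'[\omega(\Sigma^a)^{-1}-\Lambda^a]S.$$
Equation (1) now follows from its counterpart for $x^a$. Q.E.D.

**Proof of Proposition 4:** Proposition 1(i) shows that (a) implies (b). Assume (b), and let $r$ be the number of positive $d_j$. If $r=0$, take $A=0$, $W=I_m$, and a small multiple of $I_m$ for $\Omega$.

Otherwise, fix $\rho\in(0,1)$ and start from the one-block model
$$x_{1,t+1}=\rho x_{1,t}+\epsilon_{1,t+1},\qquad x_{i,t+1}=x_{i-1,t}+\epsilon_{i,t+1},\quad i=2,\dots,r,$$
with $W=I$ and $\Omega=ae_1e_1'$. Choose $a>0$ so that $2h_1=2a/(1-\rho^2)^2$ exceeds $\lambda_r$ and, if $r<J$, is less than $\lambda_{r+1}$.

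By Lemma 4, at each $\lambda_j$ with $j\le r$ the model is regular and has one signal, with $c=e_1$. The scalar version of (1) gives $p=1+\rho^2s$ and $sp=\omega/a$. Since $\Sigma e_1=sk$ and $A'e_1=\rho e_1$, we have $pk=Pe_1=\rho sAk+e_1$. Therefore
$$k=(1,\gamma,\dots,\gamma^{r-1})',\qquad\gamma=\frac{\rho s}{1+\rho^2s}.$$
The number $\gamma$ is strictly increasing in $\lambda$. By the Vandermonde determinant, the vectors $k_1,\dots,k_r$ associated with $\lambda_1,\dots,\lambda_r$ are linearly independent.

Now split the last block once for each $i=2,\dots,m$. At step $i$, linear independence allows us to choose $g$ such that, for all $j\le r$,
$$\frac{g'k_j}{\sqrt{\lambda_j/2}}\in\begin{cases}(1/p_j,\ 1/s_j)&\text{if }d_j\ge i,\\(0,\ 1/p_j)&\text{if }d_j<i,\end{cases}$$
where $(p_j,s_j,k_j)$ refer to the current model at $\lambda_j$. By Lemma 3, for small $\varepsilon$ the dimension increases by one exactly at the costs with $d_j\ge i$. Regularity, the single signal in the last block, and the linear independence of the $k_j$ are preserved.

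By (A.10), we can also keep $2h_1<\lambda_j$ for all $j>r$. At those costs $Z=0$ and $\Lambda=\omega R^{-1}-H\succ0$. The final model has $mr$ states, a loss matrix of rank $m$, and the required dimensions. Q.E.D.

**Proof of Proposition 5:** We first study a scalar recursion of the tent-map type. For $\omega\in[1,16]$ and $\mu>0$, let $m_j=4^j\mu$ and
$$u_0=\frac{2\mu}{\sqrt\omega},\qquad u_{j+1}=\max\left\{u_j,\ \frac{64\,|u_j-m_j|}{\sqrt\omega}\right\}.\tag{A.13}$$
These functions are continuous in $\omega$ and proportional to $\mu$. Fix $\mu$ so small that $u_K<1/16$ everywhere. Say that step $j+1$ is *on* if the second entry of the maximum is strictly larger than the first.

Call $u_j$ *low* if $u_j\le m_j/2$ and *high* if $u_j\ge2m_j$. In either case, the second entry is at least $8\max\{u_j,m_j\}$, so step $j+1$ is on and $u_{j+1}$ is high. If step $j+1$ is not on, then $u_{j+1}=u_j<2m_j$ is low, and all later values are high. It follows that steps $1,\dots,j$ are all on wherever $u_j=m_j$.

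We claim that there are $2^j+1$ increasing values of $\omega$ at which $u_j$ is alternately high and low. For $j=0$, take $1$ and $16$. Given the values for $j$, insert between each consecutive pair a point where $u_j=m_j$. Then $u_{j+1}$ is high at the old points and low at the new ones, which proves the claim.

Let $b_1<\dots<b_{2^{K-1}}$ be the points inserted at the last stage, so that $u_{K-1}=m_{K-1}$ there. Between $b_i$ and the next old point, choose $a_i$ with $u_K=m_K$. Then $b_1<a_1<b_2<a_2<\cdots$. At each $a_i$, all $K$ steps are on. At each $b_i$, the first $K-1$ steps are on and the second entry in step $K$ is zero. No maximum in (A.13) has a tie at any of these $2^K$ test points.

We now realize the recursion. Start with a scalar white noise state of variance $4/\mu$ and unit loss. At every test point, this model is regular with one signal, $s=\omega$, and $1/p=\mu/4$. Split it with $g=2\mu$. By Lemma 3, we obtain a regular model with two states and two signals, in which $1/p$ is as close to $u_0$ as desired.

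Suppose that, after $j<K$ further steps, the model is regular at every test point and its last block is a scalar with one signal and $1/p$ close to $u_j$. This block has unit loss and does not affect any other block, so (1) gives $s=\omega$. Let $\xi_t$ be its innovation. Append to the block the coordinate
$$\xi_t/\operatorname{Var}(\xi_t)+\zeta_t,$$
where $\zeta_t$ is independent standard Gaussian white noise. This coordinate enters neither the loss nor any law of motion, and $W$ remains positive definite. By Lemma 4, regularity is preserved, $c=e_1$, and $k=(1,1/p)'$.

Split the block with $g=64(-m_j,1)'$. Then
$$u=\frac{64\,|1/p-m_j|}{\sqrt\omega}.$$
If the previous approximation is accurate enough, Lemma 3 applies at every test point, because there are no ties and $u_K<1/16\le1/s$. The split adds one signal exactly where step $j+1$ is on. Delete the second coordinate of the new last block, using Lemma 4 again. The model has gained two states. By the continuity of (A.13), its new $1/p$ can be made arbitrarily close to $u_{j+1}$ by making the previous error and then $\varepsilon$ small. This completes the induction.

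After $K$ steps there are $2K+2$ states. The dimension is $K+1$ at each cost $2b_i$ and $K+2$ at each cost $2a_i$. Q.E.D.
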